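# Universality and Cloaking in Prior Learning for Darcy Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what can be achieved by learning the mean of a Gaussian prior in the inverse problem of Darcy flow. For a linear problem, the mean only translates the predictive and posterior distributions. We prove that for Darcy flow with point sensors in dimension $d\ge2$, the translates of the forward map approximate every nonnegative continuous map with the same scaling law. Apart from one scalar mode, a Gaussian prior with fixed covariance can therefore produce any predictive distribution and any posterior. We compute the supremum of the marginal likelihood over the mean in closed form and show that it is approached only by media that hide the unknown field from the sensors. For a sufficiently rich prediction function of the prior, this is the limit of learning from many historical datasets, whatever distribution generates them. We also show that universality fails in dimension one, and when the sensors are drawn after the mean is chosen.

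## 1 Introduction

Gaussian priors are the standard choice in Bayesian inversion for partial differential equations (Stuart, 2010). When many related inverse problems have been observed, it is natural to fit the prior to their data instead of specifying it by hand (Akyildiz et al., 2024). Jia et al. (2023) go further and learn a *prediction function*, which maps each dataset $S$ to a prior $\mathcal N(f(S),\mathcal C)$. They derive the training criterion from a PAC-Bayesian bound, extending Rothfuss et al. (2021). The criterion is a sum of log marginal likelihoods, and the main example is Darcy flow with point measurements.

In this construction only the mean depends on $S$. That looks like a modest amount of freedom, and for a linear forward map it is: the posterior covariance does not depend on the mean. For Darcy flow, however, the mean is itself a porous medium, and it governs how fluctuations of the prior reach the sensors. We ask how much the mean alone can do, and which mean the criterion prefers. Two lines of research bear on these questions.

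The first concerns priors that depend on the data. Martin and Walker (2019) obtain contraction rates for priors centred at an estimator, while Petrone et al. (2014) show that maximizing the marginal likelihood can lead to inconsistency. Owhadi et al. (2015) prove that priors sharing finitely many features can give arbitrary posterior conclusions when the data are precise enough. Their priors range over large nonparametric classes. These results do not describe what the translates of one Gaussian measure can do at a fixed noise level.

The second concerns the responses of linear physical systems. Fialkow and Gerst (1952) characterize the transfer functions of resistor–capacitor networks, which depend on one variable. Camar-Eddine and Seppecher (2002) use thin conducting fibres to identify all limits of diffusion energies in three dimensions. They study the response of a medium to its load, rather than to perturbations of its coefficient. Wanjura and Marquardt (2024) observe that a linear system computes nonlinear functions of inputs placed in its coefficients. The closest universality theorem we know is due to Savinson et al. (2025). It concerns sums of copies of such a system, with trainable input scalings, biases and signed output weights. Scellier and Mishra (2023) prove universality for resistor networks that also contain diodes and amplifiers.

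### 1.1 Our contribution

We show that a single passive medium is already universal. Its input is a function, its output is a pressure reading, and the only adjustable quantity is an additive shift of the log-permeability. The main results are as follows.

1. We identify the closure of the translates of the Darcy forward map in every dimension $d\ge2$. The shift can be taken arbitrarily close in $L^2$ to any given function. Estimates independent of the contrast show where universality stops.
2. We determine all predictive distributions that a Gaussian prior can approach through its mean, and we show that the posterior is arbitrary modulo constants. We also compute the supremum of the marginal likelihood. Any sequence of means approaching it diverges, and it makes the data uninformative about the spatial variation of the field.
3. We find the behaviour of the hyper-posterior of Jia et al. (2023) as the number of historical datasets grows, when the mean is not confined to a fixed ball. With fixed sensors, a single learned mean fits any environment, up to an error controlled by one prior variance. A rich prediction function instead learns to cloak the medium.

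Section 2 gives the formulation and the approximation theory. Section 3 treats a single inverse problem, and Section 4 treats learning from many. Sections 5 and 6 contain examples and concluding remarks. All proofs are in the supplementary material that follows.

## 2 Approximation Theory of Prior Means

### 2.1 Bayesian formulation

Let $\Omega\subset\mathbb R^d$ be bounded, open and connected, with $d\ge2$ unless stated otherwise. Let the source $g\in C(\bar\Omega)$ be positive in $\Omega$. For $u\in L^\infty(\Omega)$, denote by $\mathcal G(u)=w\in H_0^1(\Omega)$ the weak solution of
$$-\nabla\cdot(e^u\nabla w)=g. \tag{1}$$
It is continuous in $\Omega$. For distinct sensors $\boldsymbol x=(x_1,\dots,x_m)\in\Omega^m$, put $\mathcal G_{\boldsymbol x}(u)=(w(x_j))_{j=1}^m$. A dataset is a pair $S=(\boldsymbol x,\boldsymbol y)$, where $\boldsymbol y$ equals $\mathcal G_{\boldsymbol x}(u^\dagger)$ plus independent $\mathcal N(0,\tau^2I)$ noise and $\tau>0$ is fixed. The law of the true parameter $u^\dagger$ is called the *environment*.

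Let $\mathcal U=C(\bar\Omega)$, with the supremum norm. Write $\bar h$ for the spatial average of $h$, and set $h^\circ=h-\bar h$ and $\mathcal U^\circ=\{h\in\mathcal U:\bar h=0\}$. We fix a dense linear subspace $\mathcal V\subset\mathcal U$, for instance the polynomials.

**Assumption 2.1.** The covariance parameter $\vartheta$ ranges over a compact metric space $\Theta_2$, possibly a single point. For $f\in\mathcal U$, the prior $\mathbb P^{f,\vartheta}$ is the law of
$$u=f+\xi+\sigma_\vartheta\zeta .$$
Here $\zeta\sim\mathcal N(0,1)$ is a random constant independent of $\xi$, and the law $\mu_\vartheta$ of $\xi$ is a centred Gaussian measure with full support in $\mathcal U^\circ$. The map $\vartheta\mapsto\sigma_\vartheta\ge0$ is continuous, and $\vartheta\mapsto\mu_\vartheta$ is weakly continuous.

This covers the priors used for Darcy flow by Jia et al. (2023); see Section 5. The marginal likelihood, or *evidence*, and the posterior are
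$$Z(S;f,\vartheta)=\int e^{-|\boldsymbol y-\mathcal G_{\boldsymbol x}(u)|^2/2\tau^2}\,\mathbb P^{f,\vartheta}(du),\qquad \frac{d\mathbb Q}{d\mathbb P^{f,\vartheta}}(u)=\frac{e^{-|\boldsymbol y-\mathcal G_{\boldsymbol x}(u)|^2/2\tau^2}}{Z(S;f,\vartheta)} .$$

### 2.2 General theory

Call a map $F:\mathcal U\to[0,\infty)^m$ *homogeneous* if
$$F(h+c)=e^{-c}F(h)\qquad\text{for all }h\in\mathcal U,\ c\in\mathbb R .$$
Every translate $h\mapsto\mathcal G_{\boldsymbol x}(f+h)$ is nonnegative, continuous and homogeneous. Our main theorem says that there is no other constraint.

**Theorem 2.2.** *Let $F:\mathcal U\to[0,\infty)^m$ be continuous and homogeneous. For every compact $K\subset\mathcal U$, every $f_0\in\mathcal U$ and every $\eta>0$, there is $f\in\mathcal V$ such that*
$$\sup_{h\in K}|\mathcal G_{\boldsymbol x}(f+h)-F(h)|<\eta\qquad\text{and}\qquad\|f-f_0\|_{L^2}<\eta .$$
*In particular, the closure of the translates of $\mathcal G_{\boldsymbol x}$ under uniform convergence on compact sets consists exactly of the continuous homogeneous maps.*

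**Remark 2.3.** The mean is built by inserting one thin, leaky coaxial cable into the medium $f_0$. The cable behaves like a ladder of resistors whose conductances are values of $e^h$, and the ladder evaluates a Bernstein polynomial in those values by Horner's rule. A ladder can be laid along a simple curve, so no crossings are needed in the plane. Reading each input many times is the input replication of the physical computing literature (Savinson et al., 2025). Separating scales to make signals travel in one direction is also used by Scellier and Mishra (2023).

### 2.3 Limits of universality

The construction needs room for the cable, and it needs the positions of the sensors. Both requirements are essential. Let $\varpi$ be the probability measure on $\Omega$ with density proportional to $g$.

**Theorem 2.4.**

1. *If $d=1$, then $|\ln\mathcal G(u)(x)-\ln\mathcal G(u')(x)|\le3\|u-u'\|_\infty$ for all $x\in\Omega$ and $u,u'\in\mathcal U$.*
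2. *If $d\ge2$, then for all $u,u'\in\mathcal U$ and $t,t'>0$,*
$$\varpi\{x:\mathcal G(u)(x)\ge t,\ \mathcal G(u')(x)\le t'\}\le e^{\|u-u'\|_\infty}\,t'/t .$$
3. *Let $u\sim\mathbb P^{f,\vartheta}$ and $w=\mathcal G(u)$, and draw $x_1,\dots,x_m$ from $\varpi$, independently of each other and of $u$. Put $s^2=\sup_x\operatorname{Var}u(x)$. For every $f$ and all $t>2t'>0$,*
$$\min\Big\{P\big(\min_jw(x_j)\ge t\big),\ P\big(\max_jw(x_j)\le t'\big)\Big\}\le\Big(\frac34\Big)^m+\exp\Big(-\frac{\ln^2(t/2t')}{8s^2}\Big).$$

Thus a mean chosen before random sensors cannot produce two widely separated branches. A prediction function sees the sensors and is not subject to this restriction.

## 3 Attainable Priors for a Single Inverse Problem

For $\sigma\ge0$, let $\mathcal M_\sigma$ be the set of laws of $e^{-\sigma\zeta}Y$, where $Y$ is any random vector in $[0,\infty)^m$ independent of $\zeta$. In particular, $\mathcal M_0$ contains every law on $[0,\infty)^m$. Define
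$$\Lambda_\sigma(\boldsymbol y,v)=\mathbb E\exp\Big(-\frac{|\boldsymbol y-e^{-\sigma\zeta}v|^2}{2\tau^2}\Big),\qquad \Lambda^*_\sigma(\boldsymbol y)=\max_{v\in[0,\infty)^m}\Lambda_\sigma(\boldsymbol y,v).$$
The maximum exists because $\Lambda_\sigma$ is positive, continuous, and tends to zero as $|v|\to\infty$.

Let $\mathbb Q^\circ(S;f,\vartheta)$ be the posterior law of $(u-f)^\circ$. Under the prior, this variable has law $\mu_\vartheta$. Integrating out $\zeta$ and using homogeneity gives
$$Z(S;f,\vartheta)=\int\Lambda_{\sigma_\vartheta}(\boldsymbol y,\mathcal G_{\boldsymbol x}(f+h))\,\mu_\vartheta(dh),\qquad \frac{d\mathbb Q^\circ}{d\mu_\vartheta}(h)=\frac{\Lambda_{\sigma_\vartheta}(\boldsymbol y,\mathcal G_{\boldsymbol x}(f+h))}{Z(S;f,\vartheta)} . \tag{2}$$

**Theorem 3.1.** *Fix $S$ and $\vartheta$ under Assumption 2.1.*

1. *The weak closure of the laws of $\mathcal G_{\boldsymbol x}(u)$ under the priors $\mathbb P^{f,\vartheta}$, $f\in\mathcal V$, is $\mathcal M_{\sigma_\vartheta}$.*
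2. *The closure in total variation of $\{\mathbb Q^\circ(S;f,\vartheta):f\in\mathcal V\}$ is the set of all probability measures absolutely continuous with respect to $\mu_\vartheta$.*

*In both statements, the approximating means can be chosen to converge in $L^2$ to any prescribed $f_0\in\mathcal U$.*

Next we identify the means that the evidence prefers. Put $\sigma_*=\min_\vartheta\sigma_\vartheta$ and define the *deficiency*
$$D(S;f,\vartheta)=\ln\Lambda^*_{\sigma_*}(\boldsymbol y)-\ln Z(S;f,\vartheta).$$

**Theorem 3.2.** *Under Assumption 2.1, the following hold for every dataset $S$.*

1. *For every $\vartheta$,*
$$\sup_{f\in\mathcal U}Z(S;f,\vartheta)=\Lambda^*_{\sigma_\vartheta}(\boldsymbol y)\le\Lambda^*_{\sigma_*}(\boldsymbol y).$$
*Every $f_0\in\mathcal U$ is the $L^2$ limit of a maximizing sequence in $\mathcal V$. In particular, $D\ge0$ and $\inf_{f,\vartheta}D=0$.*
2. *For all $f$ and $\vartheta$, we have $D_{\rm KL}\big(\mathbb Q^\circ(S;f,\vartheta)\,\|\,\mu_\vartheta\big)\le D(S;f,\vartheta)$.*
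3. *For every $M<\infty$, we have $\inf\{D(S;f,\vartheta):\|f\|_\infty\le M,\ \vartheta\in\Theta_2\}>0$.*

**Remark 3.3.** The optimal evidence does not depend on the domain, the source, the sensor positions or $\mu_\vartheta$. It is approached when $\mathcal G_{\boldsymbol x}(f+h)\approx e^{-\bar h}v^*$, where $v^*$ maximizes $\Lambda_{\sigma_\vartheta}(\boldsymbol y,\cdot)$. The sensors then respond only to the spatial average of $h$. We call this *cloaking*. By statement 2, every nearly optimal prior has a posterior for $(u-f)^\circ$ that is nearly its prior.

## 4 Learning Priors from Historical Datasets

Let $S_1,\dots,S_n$ be independent copies of $S$, with $m$ fixed and $\mathbb E|\boldsymbol y|^2<\infty$. Let $f(S;\theta_1)\in\mathcal U$ be a jointly measurable prediction function, and write $\theta=(\theta_1,\vartheta)$. The hyper-prior is $\mathscr P=\mathscr P_1\otimes\mathscr P_2$, where $\mathscr P_2$ has full support in $\Theta_2$. Theorem 4.1 of Jia et al. (2023) gives the hyper-posterior
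$$\frac{d\mathscr Q_n}{d\mathscr P}(\theta)\propto\prod_{i=1}^nZ\big(S_i;f(S_i;\theta_1),\vartheta\big)^{\kappa}. \tag{3}$$
Their experiments correspond to $\kappa=1/(m+1)$. We allow any fixed $\kappa\in(0,1/2]$. Since $0<Z\le1$, formula (3) is well defined without any bound on $f$.

### 4.1 Data-independent prior

Suppose that all datasets use the same sensors, and that $f(S;\theta_1)=\theta_1\in\mathcal U$. Let $p_*$ be the true density of $\boldsymbol y$, let $p_\theta$ be its density under the prior, and let $\phi_\tau$ be the noise density.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds and that $\mathscr P_1$ has full support in $\mathcal U$. Then*
$$\limsup_{n\to\infty}\,\mathbb E\int\|\sqrt{p_\theta}-\sqrt{p_*}\|_{L^2}^2\,\mathscr Q_n(d\theta)\le\inf_{\pi\in\mathcal M_{\sigma_*}}D_{\rm KL}(p_*\,\|\,\pi*\phi_\tau)\le\frac{\mathbb E|\mathcal G_{\boldsymbol x}(u^\dagger)|^2\;\mathbb E(e^{-\sigma_*\zeta}-1)^2}{2\tau^2}.$$
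*The limit is zero whenever $u^\dagger$ is the sum of an arbitrary random field and an independent $\mathcal N(0,\sigma_*^2)$ constant. If $\sigma_*=0$, it is zero for every environment.*

**Remark 4.2.** The covariance need not be learned for this conclusion. Hence an accurate fit to the historical measurements does not show that the environment is Gaussian, or that the covariance is correct.

### 4.2 Data-dependent prior

The sensors may now be fixed or random. We require a universal approximation property of the prediction function.

**Assumption 4.3.** Let $\varphi$ be any Borel map from datasets to $\mathcal V$ that takes finitely many values and is unchanged when the measurements are reordered. Then there is $M<\infty$ such that, for every $\eta>0$,
$$\mathscr P_1\Big\{\theta_1:\ \sup_S\|f(S;\theta_1)\|_\infty\le M,\ \ \mathbb E\|f(S;\theta_1)-\varphi(S)\|_\infty<\eta\Big\}>0 .$$

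By separability of $L^1$, this holds for instance for a suitable countable mixture of point masses at such maps.

**Theorem 4.4.** *Suppose that Assumptions 2.1 and 4.3 hold. Draw $\theta\sim\mathscr Q_n$, let $S$ be an independent new dataset, and put $f=f(S;\theta_1)$. For every environment, the following hold in probability as $n\to\infty$.*

1. *The evidence becomes optimal: $D(S;f,\vartheta)\to0$.*
2. *The medium is cloaked: $D_{\rm KL}\big(\mathbb Q^\circ(S;f,\vartheta)\,\|\,\mu_\vartheta\big)\to0$.*
3. *The mean and the posterior diverge: $\|f\|_\infty\to\infty$, and $\mathbb Q\{\|u\|_\infty\le M\}\to0$ for every $M$.*

**Remark 4.5.** Jia et al. (2023) confine the mean to a ball of prespecified radius $R_u$ in a Sobolev space, and their bound contains a term that grows with $R_u$. Theorem 4.4 does not contradict that bound. It shows that the radius matters for the learned prior itself. Suppose that the Sobolev space contains $\mathcal V$, and that the hyper-prior of radius $R_u$ satisfies Assumption 4.3 for maps $\varphi$ into its ball. The proof uses only one finitely valued map for each level of accuracy. Statements 1 and 2 therefore remain true in the iterated limit $n\to\infty$, then $R_u\to\infty$.

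## 5 Examples

Jia et al. (2023) take $\Omega=(0,1)^2$ and start from the covariance $(I-0.1\Delta)^{-2}$ with Neumann boundary conditions. Its eigenfunctions $e_k$ are products of cosines, with $e_1=1$. The first $45$ variances are replaced by learned values $e^{\vartheta_k}$, which their theory restricts to a compact interval. Assumption 2.1 holds with $\sigma_\vartheta^2=e^{\vartheta_1}$, and we may take $\mathcal V=\operatorname{span}\{e_k\}$.

**An arbitrary environment.** By Theorem 3.2, the evidence maximized over the mean depends on $\vartheta_1$ and on none of the other $44$ learned variances. By Theorem 4.4, the posterior of each coefficient $\langle u-f,e_k\rangle$ with $k\ge2$ returns to its prior. This happens even if the environment is a point mass, or is one of the Gaussian priors in the model.

**An environment with two branches.** Their second experiment multiplies a positive random field by a random sign, and the data-independent prior performs poorly. Our results show that the role of the design is decisive for such an environment. With sensors redrawn from $\varpi$ for each dataset, Theorem 2.4 rules out a good fit by any single mean once $m$ is large and the branches are far apart relative to $s$. With fixed sensors, Theorem 4.1 gives a fit with squared Hellinger error $O(\sigma_*^2)$ as $\sigma_*\to0$, however far apart the branches are.

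## 6 Concluding Remarks

For Darcy flow with point sensors, the mean of a Gaussian prior is a nonparametric parameter of the predictive distribution. Maximizing the evidence over it favours media that make the sensors insensitive to the unknown field, and it leaves the $L^2$ limit of the mean completely undetermined.

Our results are qualitative: we do not estimate how large $n$ or $R_u$ must be before cloaking appears. They also concern the continuum equation and the exact evidence. We make no claim that the finite networks, meshes and Monte Carlo approximations used by Jia et al. (2023) reach this regime. Finding the rate at which the smallest deficiency decays with $R_u$ would give a principled way to choose the radius.

---

# Supplementary Material

## A Additional Results

We use the following observation repeatedly. For a continuous map $F$ on a compact set $K$, maps $F_k$ converge to $F$ uniformly on $K$ provided that $F_k(h_k)\to F(h)$ whenever $h_k\to h$ in $K$.

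### A.1 Elliptic estimates

We use standard facts about uniformly elliptic equations in divergence form with bounded measurable coefficients (Gilbarg and Trudinger, 2001, Theorems 8.1, 8.16–8.18 and 8.24). In each, the constants depend on the coefficients only through the ellipticity bounds.

- If $\|u\|_\infty\le M$, then $0\le\mathcal G(u)\le C_M$, and these solutions are equicontinuous on compact subsets of $\Omega$.
- *Local boundedness.* The value of a solution at an interior point is bounded by a constant times the sum of its $L^2$ norm and the supremum norm of the source.
- *Weak Harnack inequality.* For a nonnegative supersolution in a ball of radius $4\varrho$, the average over the concentric ball of radius $2\varrho$ is at most a constant times the infimum over the concentric ball of radius $\varrho$.

**Lemma A.1.**

1. *If $u_k\to u$ almost everywhere and $\sup_k\|u_k\|_\infty<\infty$, then $\mathcal G(u_k)\to\mathcal G(u)$ locally uniformly in $\Omega$.*
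2. *If $w=\mathcal G(u)$ and $\phi\in H_0^1(\Omega)\cap L^\infty(\Omega)$, then $\int g\phi^2/w\le\int e^u|\nabla\phi|^2$.*

*Proof.* Let $w_k=\mathcal G(u_k)$ and $w=\mathcal G(u)$. Then
$$\int e^{u_k}|\nabla(w_k-w)|^2=\int(e^u-e^{u_k})\nabla w\cdot\nabla(w_k-w).$$
Dominated convergence gives $w_k\to w$ in $H_0^1$, and equicontinuity gives statement 1.

Statement 2 is Picone's inequality. Testing (1) with $\phi^2/(w+\delta)$ gives
$$\int\frac{g\phi^2}{w+\delta}=\int e^u\Big(\frac{2\phi\,\nabla w\cdot\nabla\phi}{w+\delta}-\frac{\phi^2|\nabla w|^2}{(w+\delta)^2}\Big)\le\int e^u|\nabla\phi|^2 .$$
Now let $\delta\downarrow0$. ∎

### A.2 Universality of ladders

A *ladder* with $N$ nodes consists of numbers $\alpha_0,\dots,\alpha_N\ge0$, points $p_0,\dots,p_N\in\Omega$, nonempty finite sets $P_1,\dots,P_N\subset\Omega$, and currents $I_1,\dots,I_N\ge0$. For $h\in\mathcal U$, set
$$a_i=\alpha_ie^{h(p_i)},\qquad b_i=\sum_{q\in P_i}e^{h(q)} .$$
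The potentials $V_i(h)$ solve
$$a_{i-1}(V_i-V_{i-1})+a_i(V_i-V_{i+1})+b_iV_i=I_i\quad(1\le i\le N),\qquad V_0=V_{N+1}=0. \tag{4}$$
The matrix of (4) is positive definite, so the solution is continuous in $(a,b)$ on the region $a_i\ge0$, $b_i>0$. Call a ladder *regular* if all $\alpha_i>0$ and all its points are distinct from each other and from the sensors.

**Lemma A.2.** *For $F$, $K$ and $\eta$ as in Theorem 2.2, there are a regular ladder and distinct nodes $i_1,\dots,i_m$ such that $\sup_{h\in K}|V_{i_j}(h)-F_j(h)|<\eta$ for every $j$.*

*Proof.* **Step 1 (Reduction to a polynomial).** Fix $j$. Cover $\bar\Omega$ by small balls with centres $z_1,\dots,z_k\in\Omega$, and let $\psi_1,\dots,\psi_k$ be a subordinate continuous partition of unity. Put $\Pi h=\sum_lh(z_l)\psi_l$. Since $K$ is equicontinuous, $\Pi h\to h$ uniformly over $K$ as the radii shrink. Hence $F_j(\Pi h)\to F_j(h)$ uniformly over $K$.

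Fix a fine cover, and put $t_l=e^{h(z_l)}$ and $T=\sum_lt_l$. By homogeneity,
$$F_j(\Pi h)=T^{-1}\Upsilon(t/T),\qquad\text{where }\Upsilon(\omega)=F_j\Big(\sum_l\psi_l\ln\omega_l\Big).$$
For $h\in K$, the vector $t/T$ stays in a compact subset of the open simplex and $T^{-1}$ is bounded. After multiplication by a cutoff equal to one on that subset, $\Upsilon$ is continuous and nonnegative on the closed simplex. Its Bernstein polynomials converge uniformly and have nonnegative coefficients. Therefore $F_j$ is approximated on $K$, to any accuracy, by
$$R(h)=\sum_{|\nu|=r}c_\nu\frac{t^\nu}{T^{r+1}},\qquad c_\nu\ge0,$$
where $\nu$ ranges over multi-indices in $\mathbb N_0^k$ with sum $r$.

**Step 2 (Horner's rule).** Choose a walk $\nu^0=(r,0,\dots,0),\nu^1,\dots,\nu^J$ that visits all these multi-indices. Its $n$th step raises one coordinate $l_n$ by one and lowers another coordinate $l'_n$ by one. Set $N=r+1+J$, $\hat a_0=\hat a_N=0$, and
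$$\hat a_i=t_1\ \ (1\le i\le r),\qquad b_i=T\ \ (1\le i\le r+1),\qquad \hat a_{r+n}=t_{l_n},\quad b_{r+1+n}=t_{l'_n}\ \ (1\le n\le J).$$
Then, for $0\le n\le J$,
$$\frac{\hat a_1\cdots\hat a_{r+n}}{b_1\cdots b_{r+1+n}}=\frac{t^{\nu^n}}{T^{r+1}} .$$
Let $\hat I_{r+1+n}=c_{\nu^n}$ if $n$ is the first visit to $\nu^n$, and let all other $\hat I_i$ vanish.

For $\delta>0$, take the ladder with $a_i=\delta\hat a_i$, the above $b_i$, and $I_i=\delta^{1-i}\hat I_i$. In the variables $U_i=\delta^{i-1}V_i$, system (4) reads
$$\delta\hat a_{i-1}(U_i-\delta U_{i-1})+\hat a_i(\delta U_i-U_{i+1})+b_iU_i=\hat I_i .$$
At $\delta=0$ this system is triangular and invertible, and its solution satisfies
$$U_1=\sum_{i=1}^N\hat I_i\,\frac{\hat a_1\cdots\hat a_{i-1}}{b_1\cdots b_i}=R(h).$$
For $h\in K$ the coefficients range over a compact set on which all $b_i>0$. Hence $V_1=U_1\to R$ uniformly on $K$ as $\delta\to0$.

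**Step 3 (Combination).** Join the $m$ resulting ladders end to end by zero conductances. This does not change their potentials. Then replace each zero $\alpha_i$ by a small positive number, and move the points slightly to make the ladder regular. By equicontinuity of $K$ and continuity of (4), the potentials change arbitrarily little, uniformly over $K$. ∎

### A.3 From ladders to cables

A *cable* consists of a smooth unit-speed embedding $\gamma:[-L',L+1]\to\mathbb R^d$, where $L,L'>0$, and smooth positive functions $A,B,\rho$ on $[0,L]$. We require $\gamma([0,L])\subset\Omega$ and $\gamma(-L')\notin\bar\Omega$. Its potential $V^h\in H_0^1(0,L)$ solves
$$-\big(Ae^{h\circ\gamma}V'\big)'+Be^{h\circ\gamma}V=\rho\,(g\circ\gamma). \tag{5}$$

**Lemma A.3.** *Given a regular ladder, distinct nodes $i_1,\dots,i_m$, a compact set $K\subset\mathcal U$ and $\eta>0$, there is a cable with $x_j\in\gamma((0,L))$ and*
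$$\sup_{h\in K}|V^h(\gamma^{-1}(x_j))-V_{i_j}(h)|<\eta\qquad\text{for every }j.$$

*Proof.* **Step 1 (The curve).** Put $o_{i_j}=x_j$, and choose new distinct points $o_i\in\Omega$ for the other nodes.

Diffeomorphisms with compact support in a connected open set act transitively on it (Milnor, 1965, Section 4). Since $d\ge2$, removing finitely many points leaves $\Omega$ connected. By induction, such a diffeomorphism can send any finite list of distinct points of $\Omega$ to any other list of the same length.

Apply this to points on a short segment in $\Omega$, extended along its line to the exterior of $\bar\Omega$. After reparametrization we obtain a curve $\gamma$ and $0<s_0<\dots<s_N<L$ such that $\gamma(s_i)=p_i$, and such that $\gamma((s_{i-1},s_i))$ contains $P_i$ and $o_i$.

**Step 2 (The coefficients).** Choose smooth positive functions such that, weakly as measures on $[0,L]$,
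$$\frac{ds}{A_k}\to\sum_{i=0}^N\frac{\delta_{s_i}}{\alpha_i},\qquad B_k\,ds\to\sum_{i=1}^N\sum_{q\in P_i}\delta_{\gamma^{-1}(q)},\qquad \rho_k\,ds\to\sum_{i=1}^N\frac{I_i}{g(o_i)}\,\delta_{\gamma^{-1}(o_i)} .$$
Let $h_k\to h$ in $K$, and let $v_k$ be the potential of the $k$th cable for the input $h_k$. With the flux $J_k=A_ke^{h_k\circ\gamma}v_k'$, equation (5) becomes
$$v_k'=J_k\,e^{-h_k\circ\gamma}/A_k,\qquad J_k'=B_ke^{h_k\circ\gamma}v_k-\rho_k\,(g\circ\gamma). \tag{6}$$
The Cauchy–Schwarz inequality and (5) give
$$\|v_k\|_\infty^2\le\int\frac{e^{-h_k\circ\gamma}}{A_k}\cdot\int A_ke^{h_k\circ\gamma}|v_k'|^2\le C\|v_k\|_\infty .$$
Thus $v_k$ is uniformly bounded. The flux vanishes somewhere by Rolle's theorem, so (6) shows that it is uniformly bounded too.

It follows that $v_k'\to0$ in $L^1$ on closed intervals avoiding the points $s_i$. Also, $J_k'\to0$ in $L^1$ on a neighbourhood of each $s_i$. Along a subsequence, therefore:

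- $v_k$ converges locally uniformly on $(s_{i-1},s_i)$ to a constant $V_i$;
- $v_k$ converges to $V_0=0$ on $[0,s_0)$ and to $V_{N+1}=0$ on $(s_N,L]$;
- $J_k$ converges uniformly near $s_i$ to a constant $\mathsf J_i$.

Integrate the first equation of (6) across $s_i$, and the second from just after $s_{i-1}$ to just before $s_i$. In the limit,
$$V_{i+1}-V_i=\mathsf J_i/a_i,\qquad \mathsf J_i-\mathsf J_{i-1}=b_iV_i-I_i .$$
This is (4). Its solution is unique, so the whole sequence converges. The convergence at the sensors is uniform over $K$ by the observation at the start of Section A. ∎

### A.4 From cables to Darcy flow

The factor $\varepsilon^2$ in the next construction is the double-porosity scaling of Arbogast et al. (1990).

**Lemma A.4.** *For every cable there are $f_\varepsilon\in L^\infty(\Omega)$ with $\|f_\varepsilon\|_{L^2}\to0$ such that, for every compact $K\subset\mathcal U$ and every $s^*\in(0,L)$,*
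$$\sup_{h\in K}\big|\mathcal G(f_\varepsilon+h)(\gamma(s^*))-V^h(s^*)\big|\to0\qquad\text{as }\varepsilon\to0.$$

*Proof.* **Step 1 (Construction).** Let $\mathbb B_j$ be the ball of radius $j$ about the origin in $\mathbb R^{d-1}$. Let $\chi\in H_0^1(\mathbb B_2)$ equal one on $\mathbb B_1$ and be harmonic in $\mathbb B_2\setminus\bar{\mathbb B}_1$. Define smooth positive functions $r,a,b$ on $[0,L]$ by
$$r^{d-1}\int\chi=\rho,\qquad r^{d-1}a\,|\mathbb B_1|=A,\qquad r^{d-3}b\int|\nabla\chi|^2=B. \tag{7}$$
Extend $r$ to a smooth positive function on $[-L',L+1]$. Let the columns of $\mathsf n(s)$ be a smooth orthonormal frame normal to $\gamma$. For small $\varepsilon$, the map
$$\Psi_\varepsilon(s,z)=\gamma(s)+\varepsilon r(s)\mathsf n(s)z$$
embeds the cylinder $Q_3=(-L',L+1)\times\mathbb B_3$ in $\mathbb R^d$.

Write $\hat v=v\circ\Psi_\varepsilon$ and $\nabla_\varepsilon=(\partial_s,(\varepsilon r)^{-1}\nabla_z)$. The matrix $(\gamma',\mathsf n)$ is orthogonal, and $\partial_s\Psi_\varepsilon=\gamma'+O(\varepsilon)$. Hence, uniformly on $Q_3$,
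$$(\nabla v_1\cdot\nabla v_2)\circ\Psi_\varepsilon=\nabla_\varepsilon\hat v_1\cdot(I+O(\varepsilon))\nabla_\varepsilon\hat v_2,\qquad|\det D\Psi_\varepsilon|=(\varepsilon r)^{d-1}(1+O(\varepsilon)). \tag{8}$$

Put $Q_j=(0,L)\times\mathbb B_j$ for $j=1,2$, and $\Sigma=Q_3\setminus\bar Q_2$. The set $\Sigma$ is a connected Lipschitz domain, and $\Psi_\varepsilon(\bar Q_2)\subset\Omega$ for small $\varepsilon$. Define
$$e^{f_\varepsilon}=\begin{cases}a(s)&\text{on the core }\Psi_\varepsilon(Q_1),\\ \varepsilon^2b(s)&\text{on the coating }\Psi_\varepsilon(Q_2\setminus Q_1),\\ \varepsilon^{-d-4}&\text{on the sheath }\Psi_\varepsilon(\Sigma)\cap\Omega,\\ 1&\text{elsewhere.}\end{cases}$$
Then $\|f_\varepsilon\|_{L^2}^2=O(\varepsilon^{d-1}\ln^2\varepsilon)\to0$.

Take any sequence $\varepsilon\to0$ and $h_\varepsilon\to h$ in $K$. Let $w=\mathcal G(f_\varepsilon+h_\varepsilon)$, extended by zero outside $\Omega$. Since $V^h$ depends continuously on $h$, it suffices to prove that $w(\gamma(s^*))\to V^h(s^*)$.

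**Step 2 (The sheath is grounded).** The coefficient is at least $c\varepsilon^2$, so Poincaré's inequality bounds the total energy of $w$ by $C\varepsilon^{-2}$. It follows that $\int_{\Psi_\varepsilon(\Sigma)}|\nabla w|^2\le C\varepsilon^{d+2}$. By (8), $\int_\Sigma|\nabla\hat w|^2\le C\varepsilon^3$.

Because $\gamma(-L')\notin\bar\Omega$, the function $\hat w$ vanishes on a fixed open part of $\Sigma$. Hence $\|\hat w\|_{H^1(\Sigma)}^2\le C\varepsilon^3$. Extend $\hat w|_\Sigma$ to $R_\varepsilon\in H^1(Q_3)$ by a bounded extension operator. Then
$$\|R_\varepsilon\|_{H^1(Q_3)}^2\le C\varepsilon^3,\qquad\|\nabla_\varepsilon R_\varepsilon\|_{L^2(Q_3)}^2\le C\varepsilon,\qquad W_\varepsilon:=\hat w-R_\varepsilon\in H_0^1(Q_2).$$

**Step 3 (Compactness).** Let $k_\varepsilon=a$ on $Q_1$ and $k_\varepsilon=\varepsilon^2b$ on $Q_2\setminus Q_1$. Dividing the weak form of (1) by $\varepsilon^{d-1}$ gives, for all $v\in H_0^1(Q_2)$,
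$$\int_{Q_2}r^{d-1}k_\varepsilon e^{\hat h_\varepsilon}\,\nabla_\varepsilon\hat w\cdot(I+O(\varepsilon))\nabla_\varepsilon v=\int_{Q_2}r^{d-1}\hat g\,(1+O(\varepsilon))\,v. \tag{9}$$
Define
$$\|v\|_\varepsilon^2=\int_{Q_1}|\nabla_\varepsilon v|^2+\varepsilon^2\int_{Q_2\setminus Q_1}|\nabla_\varepsilon v|^2 .$$
For $v\in H_0^1(Q_2)$, Poincaré's inequality on cross-sections gives $\|v\|_{L^2}\le C\|\nabla_zv\|_{L^2}\le C\|v\|_\varepsilon$. Taking $v=W_\varepsilon$ in (9) yields
$$\|W_\varepsilon\|_\varepsilon^2\le C(1+\|R_\varepsilon\|_\varepsilon)\|W_\varepsilon\|_\varepsilon .$$
Thus $\|W_\varepsilon\|_\varepsilon$ and $\|\hat w\|_\varepsilon$ are bounded.

Along a subsequence, $W_\varepsilon$ converges weakly to some $W$, both in $L^2(0,L;H_0^1(\mathbb B_2))$ and in $H^1(Q_1)$. Since $\|\nabla_zW_\varepsilon\|_{L^2(Q_1)}\le C\varepsilon$, we have $W(s,z)=V(s)$ on $Q_1$. The traces on the two ends of $Q_1$ vanish, so $V\in H_0^1(0,L)$. Since $R_\varepsilon\to0$ in $H^1$, we also have $\hat w\rightharpoonup V$ in $H^1(Q_1)$ and $\nabla_z\hat w\rightharpoonup\nabla_zW$ in $L^2(Q_2)$.

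**Step 4 (The limit equation).** In (9), take $v=\phi(s)\chi(z)$ with $\phi\in C_c^\infty(0,L)$. On $Q_1$ we have $\nabla_\varepsilon v=(\phi',0)$, and $\nabla_\varepsilon\hat w$ is bounded in $L^2$. The contribution of $Q_1$ therefore tends to $\int Ae^{h\circ\gamma}V'\phi'$, by (7).

On $Q_2\setminus Q_1$, we have $\varepsilon\nabla_\varepsilon v\to(0,r^{-1}\phi\nabla\chi)$ strongly in $L^2$, and $\varepsilon\nabla_\varepsilon\hat w$ is bounded in $L^2$. The contribution of this region tends to
$$\int_0^Lr^{d-3}b\,e^{h\circ\gamma}\phi\int_{\mathbb B_2}\nabla_zW\cdot\nabla\chi\,dz\,ds=\int_0^LBe^{h\circ\gamma}V\phi\,ds .$$
For the equality, note that $W(s,\cdot)-V(s)\chi$ belongs to $H_0^1(\mathbb B_2\setminus\bar{\mathbb B}_1)$, and that $\chi$ is harmonic on that set.

The right-hand side of (9) tends to $\int\rho\,(g\circ\gamma)\phi$. Hence $V$ solves (5). So $V=V^h$, and the whole sequence converges.

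**Step 5 (Point values).** The averages of $\hat w(s,\cdot)$ over $\mathbb B_1$ converge to $V^h$ weakly in $H^1(0,L)$, and hence uniformly. Consider
$$\tilde w(t,z)=\hat w(s^*+\varepsilon t,z)\qquad\text{on }(-1,1)\times\mathbb B_1 .$$
Its average over this cylinder tends to $V^h(s^*)$.

The cylinder corresponds to a part of the core, and $(t,z)\mapsto\varepsilon^{-1}\Psi_\varepsilon(s^*+\varepsilon t,z)$ is uniformly bi-Lipschitz on it. Thus $\tilde w$ solves an equation in divergence form with ellipticity bounds independent of $\varepsilon$ and source $O(\varepsilon^2)$. Moreover,
$$\|\nabla\tilde w\|_{L^2}^2\le C\varepsilon\|\hat w\|_\varepsilon^2\le C\varepsilon .$$
Apply local boundedness and Poincaré's inequality to $\tilde w$ minus its average. They show that $\tilde w(0,0)=w(\gamma(s^*))$ differs from that average by $O(\varepsilon^{1/2})$. ∎

### A.5 An inequality for the hyper-posterior

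The following is a form of the inequality of Zhang (2006). We include the proof.

**Lemma A.5.** *Let $\ell_\theta(S)$ be real-valued and jointly measurable, with $M_\theta:=\mathbb Ee^{-\kappa\ell_\theta(S)}\le1$. Let $d\mathscr Q_n/d\mathscr P\propto\exp(-\kappa\sum_i\ell_\theta(S_i))$. If $\mathbb E\ell_\theta(S)\le\eta$ on a set $E$ with $\mathscr P(E)>0$, then*
$$\mathbb E\int(1-M_\theta)\,\mathscr Q_n(d\theta)\le\kappa\eta+\frac1n\ln\frac1{\mathscr P(E)} .$$

*Proof.* Put
$$N=\int e^{-\kappa\sum_i\ell_\theta(S_i)}\,d\mathscr P,\qquad \tilde N=\int M_\theta^{-n}e^{-\kappa\sum_i\ell_\theta(S_i)}\,d\mathscr P .$$
Then $\mathbb E\tilde N=1$. Using $1-M_\theta\le-\ln M_\theta$ and Jensen's inequality twice, we obtain
$$n\int(1-M_\theta)\,d\mathscr Q_n\le\ln\tilde N-\ln N\le\tilde N-1+\ln\frac1{\mathscr P(E)}+\kappa\sum_i\int\ell_\theta(S_i)\,\mathscr P(d\theta\mid E).$$
Take expectations. Fubini's theorem applies because the negative part of $\ell_\theta$ has expectation at most $1/\kappa$. ∎

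## B Proof Details

### Proof of Theorem 2.2 (Universality of Translates)

Apply Lemma A.2 to the continuous homogeneous map $F(\cdot-f_0)$ on the compact set $f_0+K$. Then apply Lemmas A.3 and A.4 on the same set. With sufficiently small tolerances, we obtain $f_\varepsilon\in L^\infty(\Omega)$ such that
$$\|f_\varepsilon\|_{L^2}<\eta/2,\qquad\sup_{h\in K}|\mathcal G_{\boldsymbol x}(f_\varepsilon+f_0+h)-F(h)|<\eta/2 .$$
By mollification and density, there is a uniformly bounded sequence $f_k\in\mathcal V$ converging to $f_\varepsilon+f_0$ almost everywhere, and hence in $L^2$. Lemma A.1 gives $\mathcal G_{\boldsymbol x}(f_k+h)\to\mathcal G_{\boldsymbol x}(f_\varepsilon+f_0+h)$ uniformly over $K$. Take $f=f_k$ with $k$ large.

Conversely, nonnegativity, continuity and homogeneity are preserved under uniform convergence on compact sets. ∎

### Proof of Theorem 2.4 (Limits of Universality)

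**Statement 1.** On $\Omega=(0,1)$, put $R(x,y)=\int_x^ye^{-u}$. The Green function of (1) is $R(0,x\wedge y)R(x\vee y,1)/R(0,1)$. Replacing $u$ by $u'$ changes each of the three factors by a ratio of at most $e^{\|u-u'\|_\infty}$. Since $g>0$, the claim follows. Any other interval is treated in the same way.

**Statement 2.** Let $w=\mathcal G(u)$, $w'=\mathcal G(u')$ and $\phi=\min(w,t)$. By Lemma A.1,
$$\frac{t^2}{t'}\int_{\{w\ge t,\,w'\le t'\}}g\le\int\frac{g\phi^2}{w'}\le e^{\|u-u'\|_\infty}\int e^u|\nabla\phi|^2 .$$
Finally, $\int e^u|\nabla\phi|^2=\int e^u\nabla w\cdot\nabla\phi=\int g\phi\le t\int g$.

**Statement 3.** Consider the closed sets
$$E=\{u:\varpi(\mathcal G(u)\ge t)\ge3/4\},\qquad E'=\{u:\varpi(\mathcal G(u)\le t')\ge3/4\}.$$
By statement 2, their distance in $\mathcal U$ is at least $\Delta=\ln(t/2t')$. Let $p$ be the smaller of their prior probabilities.

The Gaussian isoperimetric inequality (Borell, 1975) says that the $\Delta$-neighbourhood of a set of probability at least $p$ has probability at least $\Phi(\Phi^{-1}(p)+\Delta/s)$. Here $\Phi$ is the standard normal distribution function. Hence $1-p\ge\Phi(\Phi^{-1}(p)+\Delta/s)$, which gives
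$$p\le\Phi(-\Delta/2s)\le e^{-\Delta^2/8s^2}.$$
Given $u\notin E$, the probability that all $m$ readings are at least $t$ is at most $(3/4)^m$. The same argument applies to $E'$. ∎

### Proof of Theorem 3.1 (Attainable Predictive Laws and Posteriors)

Write $\mu=\mu_\vartheta$ and $\sigma=\sigma_\vartheta$.

**Step 1 (Measurable responses).** We claim that for every Borel map $H:\mathcal U^\circ\to[0,\infty)^m$ there are $f_k\in\mathcal V$ with $f_k\to f_0$ in $L^2$ and
$$\mathcal G_{\boldsymbol x}(f_k+\cdot)\to H\quad\text{in }\mu\text{-probability}. \tag{10}$$
By the theorems of Lusin and Tietze, there is a continuous nonnegative map $H_k$ that agrees with $H$ on a compact set $K_k$ with $\mu(K_k)>1-1/k$. Apply Theorem 2.2 to $F(h)=e^{-\bar h}H_k(h^\circ)$, with $K=K_k$ and $\eta=1/k$.

**Step 2 (Predictive laws).** Under the prior, $\mathcal G_{\boldsymbol x}(u)=e^{-\sigma\zeta}\mathcal G_{\boldsymbol x}(f+\xi)$, whose law lies in $\mathcal M_\sigma$. The set $\mathcal M_\sigma$ is weakly closed. Indeed, $P(|Y|>t)\le2P(e^{-\sigma\zeta}|Y|>t)$, so tightness of the products implies tightness of the factors $Y$.

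Conversely, $\mu$ is a nonatomic measure on a Polish space. Every law on $[0,\infty)^m$ is therefore the law of $H(\xi)$ for some Borel map $H$. Now use (10).

**Step 3 (Posteriors).** Every $\mathbb Q^\circ$ is absolutely continuous with respect to $\mu$, and this property passes to limits in total variation. For the converse, it suffices to treat a density $q$ that is bounded above and away from zero, since these are dense in $L^1(\mu)$ among probability densities.

Let $\mathbf 1=(1,\dots,1)$. For $0<\lambda\le\Lambda_\sigma(\boldsymbol y,0)$, let $t(\lambda)$ be the least $t\ge0$ with $\Lambda_\sigma(\boldsymbol y,t\mathbf 1)=\lambda$. It exists by the intermediate value theorem, and it is monotone in $\lambda$, hence Borel.

For a small constant $c>0$, take $H(h)=t(cq(h))\mathbf 1$. By (10) and bounded convergence,
$$\Lambda_\sigma(\boldsymbol y,\mathcal G_{\boldsymbol x}(f_k+\cdot))\to cq\quad\text{in }L^1(\mu).$$
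Formula (2) shows that the posterior densities converge to $q$ in $L^1(\mu)$. ∎

### Proof of Theorem 3.2 (Optimal Evidence and Cloaking)

**Statement 1.** Formula (2) gives $Z\le\Lambda^*_{\sigma_\vartheta}(\boldsymbol y)$. For the reverse inequality, apply (10) with $H$ equal to a constant maximizer of $\Lambda_{\sigma_\vartheta}(\boldsymbol y,\cdot)$. For $\sigma\ge\sigma_*$, splitting the Gaussian variable into two independent parts gives
$$\Lambda_\sigma(\boldsymbol y,v)=\mathbb E\,\Lambda_{\sigma_*}\Big(\boldsymbol y,e^{-\sqrt{\sigma^2-\sigma_*^2}\,\zeta}v\Big)\le\Lambda^*_{\sigma_*}(\boldsymbol y). \tag{11}$$

**Statement 2.** By (2) and (11), $d\mathbb Q^\circ/d\mu_\vartheta\le e^D$.

**Statement 3.** Since $\sigma_\vartheta$ is bounded, there is $v_0$ such that
$$\Lambda_{\sigma_\vartheta}(\boldsymbol y,v)\le\tfrac12\Lambda^*_{\sigma_*}(\boldsymbol y)\qquad\text{for all }|v|\ge v_0\text{ and all }\vartheta .$$
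Choose $\varrho$ such that the closed ball of radius $4\varrho$ about $x_1$ lies in $\Omega$. Let $O_t$ be the set of $h\in\mathcal U^\circ$ with $|h+t|<1$ on this closed ball. It is open and nonempty.

Take $h\in O_t$ and $\|f\|_\infty\le M$, and put $w=\mathcal G(f+h)$. Fix a nonzero smooth $\phi\ge0$ supported in $B(x_1,2\varrho)$. The Cauchy–Schwarz inequality and Lemma A.1 give
$$\Big(\int g\phi\Big)^2\le\int\frac{g\phi^2}w\int_{B(x_1,2\varrho)}gw\le Ce^{M-t}\int_{B(x_1,2\varrho)}w .$$
On the larger ball, $w$ is a nonnegative supersolution for the coefficient $e^{f+h+t}$, which lies between $e^{-M-1}$ and $e^{M+1}$. The weak Harnack inequality yields $w(x_1)\ge c_Me^t$, with $c_M>0$ independent of $t$, $f$ and $h$.

Fix $t$ with $c_Me^t\ge v_0$. The function $\vartheta\mapsto\mu_\vartheta(O_t)$ is positive and lower semicontinuous on a compact space, so it has a lower bound $q>0$. By (2) and (11), $Z\le(1-q/2)\Lambda^*_{\sigma_*}(\boldsymbol y)$. ∎

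### Proof of Theorem 4.1 (Learning with Fixed Sensors)

The map $\pi\mapsto D_{\rm KL}(p_*\|\pi*\phi_\tau)$ is weakly continuous. Indeed, if $\pi_k\to\pi$, then $\pi_k*\phi_\tau\to\pi*\phi_\tau$ pointwise. By tightness, for some $R$ and all $k$,
$$\tfrac12\inf_{|v|\le R}\phi_\tau(\boldsymbol y-v)\le(\pi_k*\phi_\tau)(\boldsymbol y)\le\phi_\tau(0).$$
Bounds of the same form hold for $p_*$. Since $\mathbb E|\boldsymbol y|^2<\infty$, dominated convergence applies.

The law of $\mathcal G_{\boldsymbol x}(u)$ under $\mathbb P^{f,\vartheta}$ is weakly continuous in $(f,\vartheta)$, by Lemma A.1 and Assumption 2.1. Let $\mathcal K$ be the infimum in the theorem. For $\eta>0$, the set
$$E=\{\theta:D_{\rm KL}(p_*\|p_\theta)<\mathcal K+\eta\}$$
is therefore open. It is nonempty by Theorem 3.1, so $\mathscr P(E)>0$.

The evidence is a constant multiple of $p_\theta(\boldsymbol y)$. Thus (3) has the form in Lemma A.5 with $\ell_\theta=\ln(p_*/p_\theta)$. For $\kappa\le1/2$, the weighted arithmetic–geometric mean inequality gives $p_\theta^\kappa p_*^{1-\kappa}\le2\kappa\sqrt{p_\theta p_*}+(1-2\kappa)p_*$. Hence
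$$1-M_\theta\ge\kappa\|\sqrt{p_\theta}-\sqrt{p_*}\|_{L^2}^2 .$$
Lemma A.5 proves the first inequality, after letting $n\to\infty$ and then $\eta\to0$.

For the second inequality, let $\pi$ be the law of $e^{-\sigma_*\zeta}\mathcal G_{\boldsymbol x}(u^\dagger)$ with $\zeta$ independent of $u^\dagger$, and use joint convexity of $D_{\rm KL}$. Finally, if $u^\dagger$ has the stated form, then the law of $\mathcal G_{\boldsymbol x}(u^\dagger)$ belongs to $\mathcal M_{\sigma_*}$, and $\mathcal K=0$. ∎

### Proof of Theorem 4.4 (Learning with a Prediction Function)

**Step 1 (A nearly optimal prediction function).** The laws of $\xi+\sigma_\vartheta\zeta$ form a weakly compact family, and are therefore tight. Together with the bound on $\mathcal G$ in Section A.1, this gives
$$0\le D(S;f,\vartheta)\le-\ln Z(S;f,\vartheta)\le C_M(1+|\boldsymbol y|^2)\qquad\text{for }\|f\|_\infty\le M, \tag{12}$$
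uniformly in $\boldsymbol x$ and $\vartheta$. Also, $D$ is continuous in $(f,\vartheta)$.

Choose $\vartheta_*$ with $\sigma_{\vartheta_*}=\sigma_*$, and a dense sequence $f_1,f_2,\dots$ in $\mathcal V$. Let $\varphi_k(S)$ be the first maximizer of $Z(S;\cdot,\vartheta_*)$ among $f_1,\dots,f_k$. This map is Borel, takes finitely many values, and is invariant under reordering. By Theorem 3.2, $D(S;\varphi_k(S),\vartheta_*)$ decreases to zero for every $S$. By (12), its expectation also tends to zero.

**Step 2 (Concentration).** Given $\eta>0$, fix $k$ for which this expectation is less than $\eta/2$. Take $M$ from Assumption 4.3 for $\varphi=\varphi_k$. By continuity, (12) and dominated convergence, there is $\eta'>0$ with the following property. If
$$\sup_S\|f(S;\theta_1)\|_\infty\le M,\qquad\mathbb E\|f(S;\theta_1)-\varphi_k(S)\|_\infty<\eta',\qquad\operatorname{dist}(\vartheta,\vartheta_*)<\eta',$$
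then $\mathbb ED(S;f(S;\theta_1),\vartheta)\le\eta$. These parameters form a set of positive $\mathscr P$-measure.

The factor $\Lambda^*_{\sigma_*}(\boldsymbol y)$ does not depend on $\theta$. Hence (3) has the form in Lemma A.5 with $\ell_\theta(S)=D(S;f(S;\theta_1),\vartheta)\ge0$. The lemma gives
$$\limsup_{n\to\infty}\mathbb E\big(1-e^{-\kappa D}\big)\le\kappa\eta,$$
where the expectation is over the historical datasets, $\theta\sim\mathscr Q_n$ and the new dataset. Since $\eta$ is arbitrary, statement 1 follows. Statement 2 then follows from Theorem 3.2.

**Step 3 (Divergence).** Let $d_M(S)>0$ be the infimum in statement 3 of Theorem 3.2. It is measurable, since it can be taken over a countable dense set. For every $\delta>0$,
$$P(\|f\|_\infty\le M)\le P(D\ge\delta)+P(d_M(S)<\delta).$$
The law of $S$ does not depend on $n$. Letting $n\to\infty$ and then $\delta\to0$ shows that $\|f\|_\infty\to\infty$ in probability.

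Finally, the likelihood is at most one, so
$$\mathbb Q\{\|u\|_\infty\le M\}\le\frac{e^D}{\Lambda^*_{\sigma_*}(\boldsymbol y)}\;\mathbb P^{0,\vartheta}\big\{h:\|h\|_\infty\ge\|f\|_\infty-M\big\}.$$
The first factor is bounded in probability. The second tends to zero in probability by tightness. ∎
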